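# Optimal Influence Function Learning from Cascade Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

How many cascades does it take to learn the influence function of a network whose diffusion model is unknown? Du, Liang, Balcan and Song (2014) approached this question with random basis functions, drawn from a distribution that dominates the true reachability distribution up to a factor $C$. For $d$ nodes and squared error $\epsilon$, they stated a bound of $\tilde O(C^2d^3/\epsilon^3)$ cascades. The later analysis of He, Xu, Kempe and Liu (2016) gives $\tilde O(d^8\log C/\epsilon^4)$. We determine the sample complexity up to constant factors. If cascades have at most $L\le d$ nodes, then $O(dL^3\log C/\epsilon^2)$ of them suffice, and no estimator does better when $C\le 2^L$ and $1/\epsilon$ is at most polynomial in $L$. The bound is attained by a one-pass algorithm that reads only source sets and cascade sizes, and whose number of basis functions is linear in $C/\epsilon$. Our lower bound also shows that the $d^3$ dependence stated in 2014 cannot hold for general diffusion models.

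## 1. Introduction

The influence of a set of nodes is the expected number of nodes reached by a diffusion started from that set. It is the objective in influence maximization (Kempe et al., 2003), and in applications it must be estimated from past cascades.

Du et al. (2014) showed how to do this without choosing a diffusion model. For each node, they write the activation probability as a convex combination of random basis functions and fit the weights by maximum likelihood. Their guarantee depends on a number $C$ that measures how well the basis functions are sampled. He et al. (2016) made the number of cascades logarithmic in $C$, at the price of a fourth power of $1/\epsilon$. Both analyses use a number of basis functions quadratic in $C/\epsilon$. To our knowledge, no matching lower bound was available.

What is the true cost of learning influence in this setting? We give matching upper and lower bounds. Our contributions are as follows.

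**Sample complexity.** We show that $O(d^4\log C/\epsilon^2)$ cascades always suffice. For cascades of size at most $L$, the bound becomes $O(dL^3\log C/\epsilon^2)$, which is linear in the size of the network. Theorem 3 further replaces $\log C$ by a Kullback–Leibler divergence and $L^3$ by a variance parameter.

**Matching lower bounds.** The dependence on network size, cascade size, variance, $C$ and $\epsilon$ is simultaneously optimal (Theorem 6). For $L=d$ and a range of accuracies, the Kullback–Leibler form is optimal already within the continuous-time independent cascade model (Theorem 8).

**Approximation guarantee.** For constant failure probability, $O(CdL/\epsilon)$ basis functions suffice for the whole network. This order is necessary even for the best linear combination of them (Lemma 1 and Proposition 7).

**Simple algorithm.** The learner makes one multiplicative update per cascade. It does not need to know which nodes were influenced.

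**Individual nodes.** Squared error $\alpha$ at one node takes $O(\log C/(\nu\alpha^2))$ cascades when activations are recorded with probability $\nu$ (Corollary 4). The bound of He et al. is $\tilde O(\log C/(\nu^2\alpha^4))$.

## 2. Diffusion Models and Known Guarantees

A diffusion model on the nodes $[d]$ is a distribution over families $(R_1,\dots,R_d)$, where $R_j\ni j$ is the set of nodes from which $j$ is reachable. This is the random reachability framework of Du et al. (2014). Two examples appear in our lower bounds.

**Triggering model** (Kempe et al., 2003). Each node independently draws a random subset of its in-neighbors, and the edges from that subset become live. Reachability is along live edges. The discrete-time independent cascade and linear threshold models are special cases.

**Continuous-time independent cascade model** (Du et al., 2013). Each edge independently draws a delay from its own density. Reachability is along paths whose total delay fits in a fixed time window.

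To generate a cascade $(S,I)$, draw a source set $S$ from an arbitrary distribution $\mu$, independently draw $(R_j)$, and let $I=\{j:S\cap R_j\neq\emptyset\}$. The learner receives $m$ independent cascades. Write $p_j$ for the law of $R_j$ and put $\phi_r(S)=\mathbb 1\{S\cap r\ne\emptyset\}$. The activation probabilities and the influence function are
$$
f_j(S)=\mathbb E_{r\sim p_j}\phi_r(S),\qquad \sigma(S)=\sum_{j=1}^d f_j(S)=\mathbb E\big[|I|\,\big|\,S\big].
$$
Errors are measured by $\|g\|^2=\mathbb E_{S\sim\mu}\,g(S)^2$. As in the earlier work, the learner can draw random features from fixed distributions $q_j$ such that, for some $C\ge2$,
$$
p_j(r)\le C\,q_j(r)\quad\text{for all } j\in[d],\ r\subseteq[d]. \tag{1}
$$

For squared error $\alpha$ at a single node, Du et al. (2014) use $\tilde O(C^2/\alpha^3)$ cascades, and He et al. (2016, Theorem 4) use $\tilde O(\log C/\alpha^4)$. Both use $\tilde O(C^2/\alpha^2)$ features.

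To pass from nodes to $\sigma$, the proof of Theorem 3 of Du et al. uses the inequality $(\sum_j a_j)^2\le2\sum_j a_j^2$. The correct constant is $d$, so one needs $\alpha=\epsilon/d^2$. Section 7 shows that no other argument can recover the stated bound in general. The guarantees for $\|\hat\sigma-\sigma\|^2\le\epsilon$, at constant failure probability, compare as follows.

| | Cascades | Features in total |
|---|---|---|
| Du et al., as stated | $\tilde O(C^2d^3/\epsilon^3)$ | $\tilde O(C^2d^3/\epsilon^2)$ |
| Du et al., last step corrected | $\tilde O(C^2d^6/\epsilon^3)$ | $\tilde O(C^2d^5/\epsilon^2)$ |
| He et al., with $\alpha=\epsilon/d^2$ | $\tilde O(d^8\log C/\epsilon^4)$ | $\tilde O(C^2d^5/\epsilon^2)$ |
| **This paper** | $O(d^4\log C/\epsilon^2)$ | $O(Cd^2/\epsilon)$ |
| **This paper, cascade size at most $L$** | $O(dL^3\log C/\epsilon^2)$ | $O(CdL/\epsilon)$ |

Other results concern particular models or source distributions. Narasimhan et al. (2015) and He et al. (2016) prove PAC bounds for several parametric diffusion models. Feldman & Kothari (2014) learn coverage functions efficiently under the uniform distribution. They also show that the distribution-free problem is computationally at least as hard as learning disjoint DNF formulas.

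## 3. Structure of the Total Influence

### 3.1. One mixture for all nodes

Let $p=\frac1d\sum_jp_j$ and $q=\frac1d\sum_jq_j$. Then
$$
\sigma(S)/d=\mathbb E_{r\sim p}\,\phi_r(S),\qquad p\le Cq. \tag{2}
$$
The identity is the one behind reverse reachable set sampling (Borgs et al., 2014). It turns $d$ learning problems into a single regression problem with label $|I|/d$. We measure the quality of $q$ by
$$
\kappa=\max\{1,\mathrm{KL}(p\|q)\}\le\log_2C .
$$

### 3.2. Cascade size and variance

Let $L\le d$ and $\Gamma>0$ be known numbers such that
$$
|I|\le L\ \text{ almost surely},\qquad \mathbb E_{S\sim\mu}\big[\sigma(S)\operatorname{Var}(|I|\mid S)\big]\le\Gamma. \tag{3}
$$
This is no restriction, since $L=d$ and $\Gamma=L^3$ are always valid. Any $\Gamma\ge\mathbb E|I|^3$ is also valid, because $\mathbb EX\cdot\mathbb EX^2\le\mathbb EX^3$ for $X\ge0$.

## 4. Random Basis Functions with Spread-Out Weights

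For features $r_1,\dots,r_K$ and a probability vector $w$, write $f^w=\sum_iw_i\phi_{r_i}$. We need weights that approximate the target and also stay close to the uniform vector $\mathrm{unif}_K$. The second property keeps $K$ out of the sample complexity.

**Lemma 1.** *Let $p\le Cq$ be distributions on subsets of $[d]$, and let $f=\mathbb E_{r\sim p}\phi_r$. Let $F\ge\mathbb E_\mu f$, $0<\alpha\le F$ and $\delta\in(0,1)$. Draw*
$$
K=\lceil 32CF/\alpha\rceil\cdot\lceil 8\log(1/\delta)\rceil
$$
*features independently from $q$. With probability at least $1-\delta$, some probability vector $u$ satisfies*
$$
\|f^u-f\|^2\le\alpha,\qquad \mathrm{KL}(u\|\mathrm{unif}_K)\le 8\,\mathrm{KL}(p\|q)+\log4 .
$$

The proof uses importance weights, as do Rahimi & Recht (2008) and Du et al. (2014). Bounding their variance, where Du et al. bound their range, saves a factor of $C$.

## 5. One-Pass Learning Algorithm

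We use the exponentiated gradient update of Kivinen & Warmuth (1997), with averaged iterates as in Juditsky et al. (2005). The prediction is capped inside the gradient, which permits large steps when cascades are small. The corresponding loss is a matching loss in the sense of Helmbold et al. (1999).

> **Algorithm 1.**
>
> **input** examples $(S_t,Y_t)_{t=1}^m$ with $Y_t\in[0,\rho]$, features $r_1,\dots,r_K$, a positive probability vector $w^1$, a step size $\eta$
>
> **for** $t=1,\dots,m$ **do**
>
> $\qquad g_t=\min\{f^{w^t}(S_t),\,2\rho\}-Y_t$
>
> $\qquad w_i^{t+1}\propto w_i^t\exp\big(-\eta\, g_t\,\phi_{r_i}(S_t)\big)$ for $i\in[K]$
>
> **output** $\hat f=\min\{\rho,f^{\bar w}\}$, where $\bar w=\frac1m\sum_{t=1}^m w^t$

To learn $\sigma$, we draw the features from $q$ and set
$$
w^1=\mathrm{unif}_K,\qquad Y_t=\frac{|I_t|}{d},\qquad \rho=\frac Ld,\qquad \eta=d\min\Big\{\frac1{16L},\frac{\epsilon}{18\Gamma}\Big\},\qquad \hat\sigma=d\hat f. \tag{4}
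$$
Once the features are drawn, the algorithm takes $O(K\sum_t(1+|S_t|))$ operations. The estimate $\hat\sigma$ is a coverage function truncated at $L$, so it is monotone and submodular.

## 6. Sample Complexity

This section states the upper bounds. All proofs are in the appendices.

The general theory of convex aggregation gives squared error of order $\sqrt{\log K/m}$ for $K$ bounded functions (Tsybakov, 2003; Juditsky et al., 2005), and this is the source of our exponent $2$. To obtain the optimal dependence on the other parameters, we use a refinement that exploits small labels.

**Lemma 2.** *Let $(S_t,Y_t)$ be independent copies of $(S,Y)$, with $S\sim\mu$ and $Y\in[0,\rho]$. Let $f(S)=\mathbb E[Y\mid S]$ and $\gamma\ge\mathbb E[f(S)\operatorname{Var}(Y\mid S)]$. Fix any features and any $0<\eta\le1/(16\rho)$. Then, for every probability vector $u$, Algorithm 1 satisfies*
$$
\mathbb E\|\hat f-f\|^2\le 2\|f^u-f\|^2+\frac{4\,\mathrm{KL}(u\|w^1)}{\eta m}+6\eta\gamma .
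$$

Lemma 2 does not assume that $f$ is a coverage function, so it also covers misspecified models. Together with Lemma 1, it gives our main result.

**Theorem 3.** *Assume (1) and (3), and let $0<\epsilon\le L^2$ and $\delta\in(0,1)$. Run Algorithm 1 with the settings (4) and suitable*
$$
K=O\Big(\frac{CdL}{\epsilon}\log\frac2\delta\Big),\qquad m=O\Big(\kappa\, d\Big(\frac{\Gamma}{\epsilon^2}+\frac L\epsilon\Big)\Big),
$$
*where the constants are absolute. With probability at least $1-\delta$ over the features, the expected error over the cascades satisfies*
$$
\mathbb E\|\hat\sigma-\sigma\|^2\le\epsilon .
$$

Taking $\Gamma=L^3$ gives the last two rows of the table. If $\Gamma\le d^2$ and $\epsilon\le1$, then $m=O(d^3\log C/\epsilon^2)$, which improves even on the bound originally stated by Du et al. The guarantee can be made to hold with high probability over the cascades at the cost of a factor $O(\log(2/\delta))$ in $m$ (Appendix B.2).

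The same lemmas apply to a single node in the incomplete observation model of He et al. (2016). There, each influenced node outside $S$ is recorded independently with a known probability $\nu\in(0,1]$.

**Corollary 4.** *Assume (1), and fix a node $j$ and $\alpha\in(0,1]$. With $O(\frac C\alpha\log\frac2\delta)$ features from $q_j$ and $O(\frac{\log C}{\nu\alpha^2})$ incomplete cascades, Algorithm 1 achieves $\mathbb E\|\hat f-f_j\|^2\le\alpha$ with probability at least $1-\delta$ over the features.*

If exponential running time is allowed, assumption (1) can be dropped.

**Corollary 5.** *Assume only (3), and let $0<\epsilon\le L^2$. Expected squared error $\epsilon$ is achievable from*
$$
m=O\Big(L\log\frac{ed}{L}\cdot d\Big(\frac\Gamma{\epsilon^2}+\frac L\epsilon\Big)\Big)
$$
*cascades. In particular, $O(d^5/\epsilon^2)$ cascades suffice for every diffusion model and every $\mu$.*

## 7. Lower Bounds

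Lower bounds for convex aggregation are free to choose their dictionary. Here the dictionary must consist of the functions $\phi_r$, and the mixture must obey (1).

The closest result we know is by Liberty et al. (2016). They show that sketching itemset frequencies over $d$ items to additive error $\zeta$ needs nearly $d/\zeta^2$ bits. Their bound concerns space and has no analogue of (1).

**Theorem 6.** *For every $a>0$ there are constants $c>0$ and $L_0$ with the following property. Suppose that*
$$
L_0\le L\le d,\qquad L^2\le\Gamma\le L^3,\qquad 2\le C\le2^L,\qquad L^{-a}\le\epsilon\le cL^2 .
$$
*There are a source distribution $\mu$, product distributions $q_j$, and a family of triggering models on one acyclic graph, all satisfying (1) and (3), such that every estimator using*
$$
m\le c\,d\log C\,\Big(\frac\Gamma{\epsilon^2}+\frac L\epsilon\Big)
$$
*cascades has $\mathbb E\|\hat\sigma-\sigma\|^2\ge2\epsilon$ for some model in the family. The estimator may be randomized, may know $\mu$, the $q_j$ and the family, and may observe the full sets $I$ with their activation times.*

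To compare this with Theorem 3, take $\delta=\epsilon/(2d^2)$ there. This does not change $m$, and the error averaged over the features is then at most $3\epsilon/2$. Hence, in the range of Theorem 6, the minimax sample complexity is
$$
\Theta\Big(d\log C\,\Big(\frac\Gamma{\epsilon^2}+\frac L\epsilon\Big)\Big).
$$
Taking $C=2^L$ shows that Corollary 5 is optimal up to the factor $\log(ed/L)$. In particular, its bound $d^5/\epsilon^2$ is optimal up to a constant.

Now take $L=d$, $\Gamma=d^3$, $C=2$ and $\epsilon=1/10$. Every estimator needs $\Omega(d^4)$ cascades. So the $\tilde O(C^2d^3/\epsilon^3)$ bound of Du et al. fails for general reachability models, if $\tilde O$ hides only logarithms of $C$, $d$, $1/\epsilon$ and $1/\delta$. This concerns their main-text statement. Their appendix version has a further term $\log(1/\Lambda)$, where $\Lambda$ is a least singular value of the feature matrices, and that term is infinite once a feature is drawn twice.

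The number of features in Lemma 1 is also of the right order.

**Proposition 7.** *Let $a,L,d,\epsilon$ be as in Theorem 6, and let $C\ge2$. There are $\mu$, distributions $q_j$, and a family of triggering models satisfying (1) and $|I|\le L$ for which the following holds. Draw $K\le cCdL/\epsilon$ features, each from $q$ or from a prescribed $q_j$. For some model in the family, the expected squared distance from $\sigma$ to the linear span of $\phi_{r_1},\dots,\phi_{r_K}$ is at least $2\epsilon$.*

In Theorem 6, the edges entering a node are correlated. The next result shows that the rate $\kappa d^4/\epsilon^2$ is also needed with independent edges.

**Theorem 8.** *There is an absolute constant $c>0$ such that the following holds for all large $d$. Let $1\le\kappa_0\le d$ and $\kappa_0\le\epsilon\le cd^2$. There are $\mu$, $q$, and a family of continuous-time independent cascade models with $\mathrm{KL}(p\|q)\le\kappa_0$, such that every estimator using $m\le c\kappa_0d^4/\epsilon^2$ cascades $(S,I)$ has $\mathbb E\|\hat\sigma-\sigma\|^2\ge2\epsilon$ for some model in the family.*

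## 8. Conclusion

We have determined the number of cascades needed to learn an influence function with random basis functions. The optimal rate is reached by one pass over the cascade sizes, with a number of features linear in $C/\epsilon$. Our lower bounds leave open the exact rate for superpolynomially small $\epsilon$, the logarithm in Corollary 5, and the optimal rates within the two classical discrete-time models.

## A. Proofs for the Approximation Guarantee

*Proof of Lemma 1.* Split the features into $B=\lceil8\log(1/\delta)\rceil$ groups of size $n=\lceil32CF/\alpha\rceil$. Within one group, put $h_i=p(r_i)/q(r_i)\in[0,C]$ and
$$
Z=\frac1n\sum_ih_i,\qquad U=\Big\|\frac1n\sum_ih_i(\phi_{r_i}-f)\Big\|^2,\qquad W=\frac1n\sum_ih_i\log h_i-Z\log Z .
$$
We control these three quantities in turn.

1. We have $\mathbb EZ=1$ and $\operatorname{Var}Z\le C/n$. By Chebyshev's inequality, $\Pr(Z<1/2)\le4C/n\le1/8$.

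2. For each $S$, the terms $h_i(\phi_{r_i}(S)-f(S))$ are independent and centered. Their second moment is at most $C\,\mathbb E_{r\sim p}(\phi_r(S)-f(S))^2\le Cf(S)$. Hence $\mathbb EU\le CF/n$, and $\Pr(U>\alpha/4)\le1/8$.

3. Convexity of $x\log x$ gives $W\ge0$ and $\mathbb E[Z\log Z]\ge0$. Hence $\mathbb EW\le\mathrm{KL}(p\|q)$, and $\Pr(W>4\,\mathrm{KL}(p\|q))\le1/4$.

Call the group *good* if none of these three events occurs. This has probability at least $1/2$. In a good group, the weights $u'_i=h_i/(nZ)$ sum to one and satisfy
$$
\|f^{u'}-f\|^2=U/Z^2\le\alpha,\qquad \mathrm{KL}(u'\|\mathrm{unif}_n)=W/Z\le8\,\mathrm{KL}(p\|q).
$$

By Hoeffding's inequality, the number $B'$ of good groups is at least $B/4$ except with probability $e^{-B/8}\le\delta$. Let $u$ be the average of their weight vectors, each extended by zeros. Convexity gives $\|f^u-f\|^2\le\alpha$. The groups are disjoint, so $\mathrm{KL}(u\|\mathrm{unif}_K)$ equals the average of their divergences plus $\log(B/B')$. The last term is at most $\log4$. □

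## B. Proofs for the Upper Bounds

### B.1. Analysis of the update

*Proof of Lemma 2.* Fix $S$ in the support of $\mu$, and abbreviate $f=f(S)\in[0,\rho]$ and $v=\operatorname{Var}(Y\mid S)$. Note that $v\le\mathbb E[Y^2\mid S]\le\rho f$. For $z\ge0$ define
$$
\ell_S(z)=\int_f^z\big(\min\{x,2\rho\}-f\big)\,dx=
\begin{cases}(z-f)^2/2,& z\le2\rho,\\ (2\rho-f)(z-\rho-f/2),& z>2\rho.\end{cases}
$$
The integrand is nondecreasing, so $\ell_S$ is convex. Moreover,
$$
\tfrac12\big(\min\{z,\rho\}-f\big)^2\le\ell_S(z)\le\tfrac12(z-f)^2. \tag{5}
$$

Let $g=\min\{z,2\rho\}-Y$, so that $\mathbb E[g\mid S]=\ell_S'(z)$. We claim that
$$
z\,\mathbb E[g^2\mid S]\le8\rho\,\ell_S(z)+\tfrac32fv. \tag{6}
$$
If $z\le2\rho$, the left side equals $z(z-f)^2+zv$. The first term is at most $4\rho\,\ell_S(z)$, and
$$
zv\le fv+|z-f|\,v\le fv+\frac{\rho(z-f)^2}2+\frac{v^2}{2\rho}\le\rho\,\ell_S(z)+\tfrac32fv .
$$
If $z>2\rho$, then $0\le g\le2\rho$, so the left side of (6) is at most $2\rho z(2\rho-f)$. In this case $z-\rho-f/2\ge z/4$, so $\ell_S(z)\ge(2\rho-f)z/4$. This proves (6).

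Now put $\Phi_t=\mathrm{KL}(u\|w^t)$ and $z_t=f^{w^t}(S_t)$. The features are binary, so the normalizer in step $t$ is $1+z_t(e^{-\eta g_t}-1)$. We have $|\eta g_t|\le1/8$. Using $\log(1+x)\le x$, and $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$
\begin{aligned}
\Phi_{t+1}-\Phi_t&=\eta g_tf^u(S_t)+\log\big(1+z_t(e^{-\eta g_t}-1)\big)\\
&\le\eta g_t\big(f^u(S_t)-z_t\big)+\eta^2z_tg_t^2 .
\end{aligned}
$$
Condition on the past and on $S_t$. By convexity, the first term has conditional mean at most $\eta[\ell_{S_t}(f^u(S_t))-\ell_{S_t}(z_t)]$. Bound the second term by (6) and use $8\rho\eta\le1/2$. Taking expectations and applying (5) gives
$$
\mathbb E[\Phi_{t+1}-\Phi_t]\le\frac\eta2\|f^u-f\|^2-\frac\eta2\,\mathbb E\,\ell_{S_t}(z_t)+\frac32\eta^2\gamma .
$$
Summing over $t$ and using $\Phi_{m+1}\ge0$ yields
$$
\frac1m\sum_{t=1}^m\mathbb E\,\ell_{S_t}(z_t)\le\|f^u-f\|^2+\frac{2\Phi_1}{\eta m}+3\eta\gamma .
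$$
Since $S_t$ is independent of $w^t$, it may be replaced by a fresh draw $S\sim\mu$. By Jensen's inequality, the left side is then at least $\mathbb E\,\ell_S(f^{\bar w}(S))$. By (5), this is at least $\frac12\mathbb E\|\hat f-f\|^2$. □

### B.2. Estimation of the influence function

We first combine the two lemmas. Suppose that the regression function in Lemma 2 is the function $f$ of Lemma 1, and that $\alpha\le F$. Apply Lemma 1 with accuracy $\alpha/6$. The resulting $u$ has $\mathrm{KL}(u\|\mathrm{unif}_K)\le10\kappa$. Choose
$$
\eta=\min\Big\{\frac1{16\rho},\frac\alpha{18\gamma}\Big\},\qquad m\ge\frac{120\kappa}{\eta\alpha}.
$$
Each of the three terms in Lemma 2 is then at most $\alpha/3$. Thus $\mathbb E\|\hat f-f\|^2\le\alpha$ with probability at least $1-\delta$ over the features, using
$$
K=O\Big(\frac{CF}\alpha\log\frac2\delta\Big),\qquad m=O\Big(\kappa\Big(\frac\gamma{\alpha^2}+\frac\rho\alpha\Big)\Big). \tag{7}
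$$

*Proof of Theorem 3.* By (2) and (3), we may apply (7) with
$$
f=\sigma/d,\qquad F=\rho=L/d,\qquad \gamma=\Gamma/d^3,\qquad \alpha=\epsilon/d^2 .
$$
The step size is then the one in (4). Multiplying the error by $d^2$ proves the theorem. □

*Proof of Corollary 4.* Set $Y=1$ if $j\in S$. Otherwise set $Y=1/\nu$ if $j$ is recorded, and $Y=0$ if it is not. Then $\mathbb E[Y\mid S]=f_j(S)$ and $\operatorname{Var}(Y\mid S)\le1/\nu$. Apply (7) to $p_j\le Cq_j$, with $F=1$ and $\rho=\gamma=1/\nu$. □

*Proof of Corollary 5.* Let $V_0$ be the union of the source sets in the support of $\mu$. By monotonicity, $\sigma(\{s\})\le L$ for every $s\in V_0$. Use all $2^d$ subsets as features, and let $u$ be the law of $r\cap V_0$ for $r\sim p$. Then $f^u=\sigma/d$ on the support of $\mu$, and (2) gives
$$
\mathbb E_{r\sim u}|r|=\sum_{s\in V_0}\sigma(\{s\})/d\le L .
$$
Let $w^1$ be the law of a set that contains each node independently with probability $L/(d+L)$. Then
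$$
\mathrm{KL}(u\|w^1)\le\mathbb E_{r\sim u}\log\frac1{w^1(r)}\le L\log\frac dL+d\log\Big(1+\frac Ld\Big)\le L\log\frac{ed}L .
$$
Apply Lemma 2 with this $w^1$ and the remaining settings of (4). □

**High probability over the cascades.** The usual median argument applies. By Markov's inequality, one run with suitably adjusted constants has squared error at most $\epsilon/4$ with probability at least $7/8$. Call such a run accurate. Take an odd number $B=O(\log(2/\delta))$ of independent runs, so that at least $3B/4$ are accurate with probability at least $1-\delta$.

At each $S$, at least half of the runs err by at least as much as the pointwise median, and so at least $B/4$ accurate runs do. The squared error of the median at $S$ is therefore at most $4/B$ times the sum of the squared errors of the accurate runs at $S$. Averaging over $S$ gives error at most $\epsilon$. The same argument applies to Corollary 4.

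## C. Proofs for the Lower Bounds

### C.1. Standard tools

We use two known inequalities. The first is Khinchin's inequality with the constant of Szarek (1976): for independent uniform signs $x_i$,
$$
\mathbb E\Big|\sum_iv_ix_i\Big|\ge\|v\|_2/\sqrt2. \tag{8}
$$
The second is the $\chi^2$ bound
$$
\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y)\big)\le\frac{(x-y)^2}{y(1-y)}. \tag{9}
$$
We also use the following form of the method of Assouad (1983).

**Lemma 9.** *Let $\mu$ be uniform on $N$ source sets, and consider models indexed by $\theta\in\{\pm1\}^N$. Suppose that the law of $I$ given $S$ depends on $\theta$ only through $\theta_S$. Suppose also that, for each $S$, its two possible laws have divergence at most $D$, and the two values of $\sigma(S)$ differ by at least $2\Delta$. If $m\le\frac N2\max\{1,1/D\}$, then every estimator has $\mathbb E_\theta\|\hat\sigma-\sigma_\theta\|^2\ge\Delta^2/2$ for some $\theta$.*

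*Proof.* Let $\theta$ and $\theta'$ differ only at $S$. The total variation distance between the two laws of the data is at most $m/N$ by coupling, and at most $\sqrt{mD/(2N)}$ by Pinsker's inequality. It is therefore at most $1/2$. Every real $x$ satisfies $(x-\sigma_\theta(S))^2+(x-\sigma_{\theta'}(S))^2\ge2\Delta^2$. Integrating against the minimum of the two laws gives
$$
\mathbb E_\theta(\hat\sigma(S)-\sigma_\theta(S))^2+\mathbb E_{\theta'}(\hat\sigma(S)-\sigma_{\theta'}(S))^2\ge\Delta^2 .
$$
Average over $S$ and $\theta$. □

### C.2. Prescribing activation probabilities under a density bound

The next lemma is the main step. It shows that a density ratio of $2^b$ is enough to move $bM$ activation probabilities independently, each by order $M^{-1/2}$. The choice of signs in its proof is the "unbalancing lights" argument (Alon & Spencer, 2016).

Let $k\ge2$, and let $X_1,\dots,X_k$ be disjoint sets with union $X$ and $|X_k|=b$. Fix a set $\mathcal T\subseteq X_1\times\dots\times X_{k-1}$ of size $M\ge1$, and put $\mathcal X=\mathcal T\times X_k$. We regard tuples as sets. Let $\pi_0$ be the uniform distribution on subsets of $X$, and let $\tau=(2^kM)^{-1/2}$.

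**Lemma 10.** *For every $\theta\in\{\pm1\}^{\mathcal X}$ there is a distribution $\pi_\theta\le2^b\pi_0$ such that*
$$
\Pr_{r\sim\pi_\theta}(r\cap S=\emptyset)=2^{-k}(1+\tau\theta_S)\quad\text{for all }S\in\mathcal X .
$$

*Proof.* Encode $r$ by $x\in\{\pm1\}^X$, with $x_s=-1$ exactly when $s\in r$. Write $x^S=\prod_{s\in S}x_s$. The set
$$
\mathcal P=\big\{(\mathbb E_\pi x^S)_{S\in\mathcal X}:\ \pi\text{ a distribution with }\pi\le2^b\pi_0\big\}
$$
is compact and convex. We show that it contains $[-\tau,\tau]^{\mathcal X}$. By the separation theorem, it suffices to find, for each $v\in\mathbb R^{\mathcal X}$, a point of $\mathcal P$ whose inner product with $v$ is at least $\tau\|v\|_1$.

For $s\in X_k$, let
$$
v^{(s)}=(v_{S'\cup\{s\}})_{S'\in\mathcal T},\qquad Q_s(x)=\sum_{S'\in\mathcal T}v_{S'\cup\{s\}}\,x^{S'} .
$$
Draw the coordinates outside $X_k$ uniformly. Then set $x_s=\operatorname{sign}Q_s(x)$ for $s\in X_k$, with $\operatorname{sign}0=1$. Each atom of the resulting law $\pi$ has mass $2^{b-|X|}$, so $\pi\le2^b\pi_0$. Also,
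$$
\sum_{S\in\mathcal X}v_S\,\mathbb E_\pi x^S=\sum_{s\in X_k}\mathbb E|Q_s| .
$$

Each $Q_s$ is a multilinear form in $k-1$ independent blocks of uniform signs. Write such a form as $\sum_ix_iQ'_i$, where $i$ runs over its last block. By (8) and Jensen's inequality,
$$
\mathbb E\Big|\sum_ix_iQ_i'\Big|\ge2^{-1/2}\,\mathbb E\Big(\sum_i(Q_i')^2\Big)^{1/2}\ge2^{-1/2}\Big(\sum_i(\mathbb E|Q_i'|)^2\Big)^{1/2}.
$$
Induction on the number of blocks, followed by Cauchy–Schwarz, gives
$$
\mathbb E|Q_s|\ge2^{-(k-1)/2}\|v^{(s)}\|_2\ge\tau\|v^{(s)}\|_1 .
$$
Summing over $s$ proves the inclusion.

In particular, some $\pi\le2^b\pi_0$ has $\mathbb E_\pi x^S=\tau\theta_S$ for all $S\in\mathcal X$. It remains to remove the lower-order moments. Draw $x\sim\pi$, and independently draw $\xi\in\{\pm1\}^k$ uniformly subject to $\prod_i\xi_i=1$. Multiply all coordinates in $X_i$ by $\xi_i$, and call the resulting law $\pi_\theta$.

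This operation preserves the bound $2^b\pi_0$ and every $x^S$ with $S\in\mathcal X$. Any $k-1$ of the $\xi_i$ are independent uniform signs, so $\mathbb E_{\pi_\theta}x^{S'}=0$ whenever $\emptyset\ne S'\subsetneq S$. Hence
$$
\Pr(r\cap S=\emptyset)=\mathbb E_{\pi_\theta}\prod_{s\in S}\frac{1+x_s}2=2^{-k}(1+\tau\theta_S). \qquad\square
$$

### C.3. Triggering models

*Proof of Theorem 6.* Implied constants in this proof depend only on $a$. Set
$$
k=\lceil a\rceil+4,\qquad n=\Big\lfloor\frac L{2k}\Big\rfloor,\qquad b=\min\{\lfloor\log_2C\rfloor,n\},\qquad M=\Big\lfloor\frac{L^2}{64\cdot8^k\epsilon}\Big\rfloor,
$$
$$
A=\Big\lceil\frac\Gamma{4L^2}\Big\rceil,\qquad H=\Big\lfloor\frac L{2A}\Big\rfloor .
$$
For small $c$ and large $L_0$, the hypotheses give
$$
1\le M\le L^{2+a}\le n^{k-1},\qquad M=\Omega(L^2/\epsilon),\qquad b=\Omega(\log C),
$$
$$
A\le\min\{L/2,\ 2\Gamma/L^2\},\qquad L/4\le HA\le L/2,\qquad H\le2L^3/\Gamma .
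$$

**The network.** A component has source blocks $X_1,\dots,X_{k-1}$ of size $n$ and a source block $X_k$ of size $b$. It also has $H$ hubs, each with $A-1$ followers of its own. Sources have no incoming edges. Each hub has an edge from every source in its component, and each follower has a single, always live, edge from its hub.

A component has at most $kn+HA\le L$ nodes. Take $\lfloor d/L\rfloor$ disjoint components and leave the remaining nodes isolated.

In each component choose $\mathcal X$ as in Lemma 10, and let $\mu$ be uniform on the union of these families. Its support has size
$$
N=\lfloor d/L\rfloor\, bM=\Omega(dL\log C/\epsilon).
$$
Given $\theta\in\{\pm1\}^N$, each hub independently draws its triggering set from the law that Lemma 10 assigns to the restriction of $\theta$ to its component.

**The assumptions.** Let $q_j$ be the law of $R_j$ when all hubs use $\pi_0$ instead. It is a product distribution. Each $R_j$ depends on the triggering set of at most one hub, so $p_j\le2^bq_j\le Cq_j$.

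A cascade stays within one component, so $|I|\le L$. Also $\operatorname{Var}(|I|\mid S)\le HA^2/4\le LA/8$, and hence $\sigma(S)\operatorname{Var}(|I|\mid S)\le L^2A/8\le\Gamma$. Thus (1) and (3) hold. Activation times are determined by $(S,I)$ and carry no extra information.

**The bound.** Given $S$, the cascade is determined by the states of the $H$ hubs in its component. They remain inactive independently, each with probability $2^{-k}(1+\tau\theta_S)\in[2^{-k-1},1/2]$. Therefore
$$
\sigma_\theta(S)=k+HA(1-2^{-k})-\Delta\theta_S,\qquad \Delta=HA\,2^{-k}\tau,\qquad \Delta^2\ge\frac{L^2}{16\cdot8^kM}\ge4\epsilon. \tag{10}
$$
By (9), the divergence between the two laws of $I$ given $S$ is at most
$$
H\,\frac{(2^{1-k}\tau)^2}{2^{-k-2}}=\frac{16H}{4^kM}\le\frac HM .
$$
Lemma 9 gives error at least $2\epsilon$ whenever $m\le\frac N2\max\{1,M/H\}$. Since $M/H=\Omega(\Gamma/(L\epsilon))$, this threshold is $\Omega\big(d\log C\,(L/\epsilon+\Gamma/\epsilon^2)\big)$. □

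*Proof of Proposition 7.* Use the preceding family with density ratio $2$ and $\Gamma=L^3$, so that $N=\Omega(dL/\epsilon)$. Replace each $q_j$ by $\frac2Cq_j+(1-\frac2C)\delta_\emptyset$, where $\delta_\emptyset$ is the point mass at the empty set. Then (1) holds with the given $C$. Since $\phi_\emptyset=0$, the span of $K$ features has expected dimension at most $2K/C$.

Identify functions on the support of $\mu$ with vectors in $\mathbb R^N$, and let $\Pi$ be the orthogonal projection onto the complement of the span. Take $\theta$ uniform and independent of the features. By (10), the expected squared distance from $\sigma_\theta$ to the span is at least
$$
\frac{\Delta^2}N\,\mathbb E\operatorname{tr}\Pi\ge4\epsilon\Big(1-\frac{2K}{CN}\Big).
$$
This is at least $2\epsilon$ when $K\le CN/4$. □

### C.4. Continuous-time independent cascades

*Proof of Theorem 8.* Take $c\le10^{-5}$ and set
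$$
N_0=10^{-5}\,\frac{\kappa_0d^2}\epsilon,\qquad n=\min\{\lfloor d/4\rfloor,\lfloor N_0\rfloor\},\qquad M=\lfloor N_0/n\rfloor,\qquad T=100M,\qquad \beta=\sqrt{\frac{\kappa_0}{8n}} .
$$
The hypotheses give $\kappa_0\le N_0\le10^{-5}d^2$. For large $d$ it follows that
$$
\beta\le1,\qquad N:=Mn\in[N_0/2,N_0],\qquad 1+M+n+2T\le d/2 .
$$

**A sign matrix.** We use a standard embedding of $\ell_2$ into $\ell_1$. Let $G\in\{\pm1\}^{M\times T}$ have independent uniform entries and columns $G_t$. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991) give
$$
\mathbb E\sup_{\|v\|_2=1}\Big(\mathbb E|\langle G_1,v\rangle|-\frac1T\sum_t|\langle G_t,v\rangle|\Big)\le2\,\mathbb E\Big\|\frac1T\sum_tG_t\Big\|_2\le2\sqrt{M/T}=\frac15 .
$$
By (8), we can therefore fix $G$ so that
$$
\frac1T\|G^\top v\|_1\ge\frac{\|v\|_2}2\ge\frac{\|v\|_1}{2\sqrt M}\quad\text{for all }v .
$$
By the separation theorem, $\{Gy/T:\|y\|_\infty\le\beta\}$ contains the cube of radius $\beta/(2\sqrt M)$. So for each $\theta\in\{\pm1\}^{M\times n}$ there is $y\in[-\beta,\beta]^{n\times T}$ with
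$$
\frac1{2T}\sum_tG_{it}\,y_{lt}=\zeta\,\theta_{il}\quad\text{for all } i\in[M],\ l\in[n],\qquad \zeta:=\frac\beta{4\sqrt M}. \tag{11}
$$

**The network.** The time window is $1$. An edge *of strength $x$* has delay uniform on $[0.1,0.2]$ with probability $x$, in which case we call it fast. Otherwise its delay is uniform on $[2,3]$.

The nodes are sources $s_0$, $(s_i)_{i\in[M]}$ and $(s'_l)_{l\in[n]}$, relays $(t,\xi)\in[T]\times\{\pm1\}$, and one hub. All remaining nodes are followers of the hub. Define
$$
\omega=1-e^{-1/T},\qquad P(z)=\frac{1-e^{-(1+z)/(2T)}}{\omega}\in[0,1]\quad\text{for }z\in[-1,1].
$$
The edges are as follows.

- The source $s_0$ points to every relay, with delay uniform on $[0.95,1]$.
- The source $s_i$ points to each relay $(t,-G_{it})$, with strength $1$.
- The source $s'_l$ points to each relay $(t,\xi)$, with strength $P(\xi y_{lt})$.
- Every relay points to the hub, with strength $\omega$.
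- The hub points to every follower, with strength $1$.

Let $\mu$ be uniform on the $N$ sets $\{s_0,s_i,s'_l\}$. The source $s_0$ reaches every relay within the window, but too late to reach the hub. Hence $I$ consists of $S$, all relays, and possibly the hub together with all its followers. This last group has at least $d/2$ nodes.

For each $t$, the relay $(t,-G_{it})$ fails to activate the hub with probability $e^{-1/T}$. The relay $(t,G_{it})$ fails with probability $e^{-(1+G_{it}y_{lt})/(2T)}$. These events are independent, so (11) gives
$$
\Pr\big(\text{hub inactive}\mid S=\{s_0,s_i,s_l'\}\big)=\exp(-3/2-\zeta\theta_{il}). \tag{12}
$$

**The divergence.** Let $q_j$ be the law of $R_j$ when $y=0$. Since $T\ge100$, we have $P'\in[0.49,0.51]$ on $[-1,1]$. As $P(-1)=0$, also $P(0)\in[0.49,0.51]$. By (9), the indicator that a given edge out of $s_l'$ is fast has divergence at most $2\beta^2$ from its law at $y=0$.

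For a source $j$, the set $R_j$ is deterministic. For a relay it depends on $n$ such indicators, so $\mathrm{KL}(p_j\|q_j)\le2n\beta^2$.

For the hub or a follower, $R_j$ is determined by the set of relays with a fast edge to the hub, together with the indicators of the edges into those relays. The law of that set does not depend on $y$, and its expected size is $2T\omega\le2$. The chain rule and data processing give $\mathrm{KL}(p_j\|q_j)\le4n\beta^2$. By joint convexity, $\mathrm{KL}(p\|q)\le4n\beta^2\le\kappa_0$.

**The bound.** We have $\zeta\le1/4$ and $\zeta^2=\kappa_0/(128N)$. The two probabilities in (12) lie in $[0.17,0.29]$ and differ by $2e^{-3/2}\sinh\zeta\in[0.44\zeta,\,0.46\zeta]$. By (9), Lemma 9 applies with $\Delta=d\zeta/10$ and $D=2\zeta^2$. Finally,
$$
\Delta^2=\frac{\kappa_0d^2}{12800N}\ge4\epsilon,\qquad \frac N{2D}=\frac{32N^2}{\kappa_0}=\Omega\Big(\frac{\kappa_0d^4}{\epsilon^2}\Big),
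$$
which proves the theorem for small enough $c$. □
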